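\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}

\newcommand{\fO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Cluster}{\mathsf{cluster}}
\newcommand{\Pair}{\mathsf{pair}}
\newcommand{\Batch}{\mathsf{batch}}
\newcommand{\runin}[1]{\smallskip\noindent\textit{#1}}

\title{Robust and dynamic multiplication\\ of bounded twin-width matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary $n\times n$ matrix of twin-width $d$ can be multiplied with a vector in $\fO_d(n)$ time after quadratic preprocessing. If the rows and columns come in an order that certifies the twin-width, a more precise bound is known: $\fO(dn+r)$ time, when $r$ entries have been corrupted by an adversary.

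We obtain this bound without the order, up to an additive term that depends only on $d$ (triply exponentially). A randomized $\fO(n^2)$-time preprocessing, which is told neither $d$ nor $r$, yields exact products in expected time $\fO(dn+r)+\fO_d(1)$. The bound holds even with $d$ replaced by a parameter that can be exponentially smaller, and in this form it cannot be reached by eliminating near-twins one at a time.

If the matrix is given as a list of $K$ disjoint all-ones rectangles, under any ordering, then $\tO(n+K)$ preprocessing time suffices. As a consequence, entries can be updated in polylogarithmic amortized time, while, with high probability, each product obeys the above bound for the values $d$ and $r$ of the \emph{current} matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms apply the same $n\times n$ matrix $M$ to a long sequence of vectors. It then pays to preprocess $M$, so that each product $Mv$ takes much less than quadratic time. For general matrices little can be gained in this way, and one asks which kinds of structure help, and whether the structure has to be pointed out to the algorithm.

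Twin-width~\cite{tww1} is a measure of structure that covers many dense matrices of full rank. Kozma, Lee, and Opler~\cite{KLO} showed that a binary matrix of twin-width $d$, with rows and columns in arbitrary order, can be preprocessed in $\tO_d(n^2)$ time for products in $\tO_d(n)$ time.\footnote{The notation $\tO$ hides a factor $\log^{\fO(1)}n$. Hidden constants are absolute, unless a subscript indicates otherwise. We use a word RAM with $\Theta(\log n)$-bit words, and additions and subtractions of vector entries have unit cost.} If $r$ entries are corrupted, their products take $\tO_d(n+r)$ time. For matrices given in an order that certifies the twin-width, they obtain the sharper bounds $\fO(n^2)$ and $\fO(dn+r)$.

For unordered input, the best published bounds that we know of are due to Bonnet, Duron, Pilipczuk, Soko{\l}owski, and Toru\'nczyk~\cite{BDPST}: deterministic $\fO_d(n^2)$ preprocessing and $\fO_d(n)$ time per product. Their theorem concerns static, uncorrupted matrices. It holds for all classes of linear neighborhood complexity, and its constants depend on this complexity, which can be exponential in $d$~\cite{BFLP}.

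We improve on these results in three respects. (i) For every $d$ and all sufficiently large $n$, we match the bounds $\fO(n^2)$ and $\fO(dn+r)$ of the ordered case, using randomization. (ii) For succinctly described input, the preprocessing takes time near-linear in $n$ and the length of the description. (iii) The matrix may change arbitrarily, at polylogarithmic amortized cost per entry. We now give the definitions and the precise statements.

\runin{Twin-width and corner density.}
A \emph{$(p,q)$-division} of a matrix partitions its rows into $p$ intervals and its columns into $q$ intervals, and thus the matrix into $pq$ \emph{cells}. A binary matrix is \emph{$d$-twin-ordered} if one can pass from its finest to its coarsest division, merging two adjacent intervals at a time, so that no interval ever meets more than $d$ non-constant cells. It has \emph{twin-width} at most $d$ if some reordering of its rows and columns is $d$-twin-ordered. We assume $d\ge1$.

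As in~\cite{KLO}, we use the \emph{discrete derivative} $D=D(M)$, given by
\[
D_{x,y}=M_{x,y}-M_{x-1,y}-M_{x,y-1}+M_{x-1,y-1},
\]
where entries with an index $0$ are zero. We let $D$ have the same dimensions as $M$. Call $M$ \emph{$\delta$-thin} if, for all $p$ and $q$, every $(p,q)$-division of $D$ has at most $\delta(p+q)$ non-zero cells. The \emph{corner density} of $M$ is the least integer $\delta\ge1$ such that some reordering of $M$ is $\delta$-thin.

\begin{restatable}{lemma}{lemthin}\label{lem:thin}
Every $d$-twin-ordered binary matrix is $(2d+1)$-thin.
\end{restatable}

We say that $M$ is \emph{$(\delta,r)$-structured} if it differs in at most $r$ entries from a binary matrix of corner density at most $\delta$. By Lemma~\ref{lem:thin}, a matrix of twin-width $d$ with $r$ corrupted entries is $(2d+1,r)$-structured.

\runin{Our results.}
Our preprocessing outputs a \emph{circuit for $M$}: a sequence of additions and subtractions (\emph{gates}) that computes $Mv$ from the entries of $v$ and the constant $0$. Its \emph{size} counts inputs, outputs, and gates, and is thus proportional to the time for one product. Randomness affects only the size of our circuits, never their correctness. Below, $g$ is a fixed function, triply exponential in $\fO(\delta^3)$. None of the algorithms is given $\delta$, $r$, or a good ordering. The main theorem is the following.

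\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is a randomized algorithm that, given $M\in\{0,1\}^{n\times n}$, computes a circuit for $M$ in $\fO(n^2)$ time. If $M$ is $(\delta,r)$-structured, then the expected size of the circuit is $\fO(\delta n+r+g(\delta))$.
\end{restatable}

In particular, for twin-width $d$ and $r$ corrupted entries, $Mv$ and (by symmetry) $v^\intercal M$ take expected time $\fO(dn+r)$ once $n\ge g(2d+1)$. The product with an arbitrary $n\times n$ matrix then takes expected time $\fO(dn^2+rn)$. The linear dependence on $r$ is optimal for circuits when $r\le n^{2-\varepsilon}$, for fixed $\varepsilon>0$: at least $n^{\varepsilon r}$ matrices have $r$ ones, and only $n^{\fO(\sigma)}$ circuits have size at most $\sigma\le n^2$.

To compare with earlier methods, consider an \emph{elimination sequence}. This reduces $M$ to a single entry by deleting one row or column at a time. Each deleted row or column names a remaining parallel one as its partner, and pays their Hamming distance in the current submatrix. The \emph{cost} of the sequence is the total payment. Both the Hamming-sum orderings of~\cite{BL,KLO} and the sd-degeneracy sequences of~\cite{BGKM,BDPST} give such sequences, and the product times proved there are governed by this cost.

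For twin-width $d$ and $r=0$, greedy elimination has cost $\fO(dn)$, since every submatrix with more than one entry has two rows or two columns at distance at most $d$. Corruption destroys this property. Moreover, even for $r=0$, no choice of elimination sequence gives the bound of Theorem~\ref{thm:main}.

\begin{restatable}{theorem}{thmsep}\label{thm:sep}
For every power of two $d\ge4$ and every multiple $n$ of $2^{d+1}$, there is a binary $n\times n$ matrix of corner density at most $6d+4$ and twin-width at least $2^d/d$, all of whose elimination sequences have cost at least $2^dn/(8d^2)$.
\end{restatable}

The main new idea is to delete rows in \emph{batches}. The difference between a row and its partner may have exponentially many (in $\delta$) non-zero entries. We show, however, that a bounded number of suitable differences can be evaluated \emph{together} with $\fO(\delta)$ gates each, plus a term for the corruption. Such batches can be found by a search in a graph of bounded degree.

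The algorithm accesses $M$ only by comparing rows or columns of submatrices, which can also be done on a compressed input. Suppose that $M$ is given by the $K$ non-zero entries of its derivative, under an \emph{arbitrary} ordering. This includes, up to a factor $4$ in $K$, a list of the ones of $M$, or a partition of the ones into contiguous rectangles.

\begin{restatable}{theorem}{thmsucc}\label{thm:succ}
Let $M\in\{0,1\}^{n\times n}$ be given by the $K$ non-zero entries of $D(M)$. In $\tO(n+K)$ time we can compute a circuit for $M$ that, with high probability, has size $\fO(\delta n+r+g(\delta))$ whenever $M$ is $(\delta,r)$-structured.
\end{restatable}

Since the preprocessing no longer needs to read $n^2$ entries, it can be repeated often.

\begin{restatable}{theorem}{thmdyn}\label{thm:dyn}
After the preprocessing of Theorem~\ref{thm:succ}, we can support updates of single entries of $M$ in $\log^{\fO(1)}n$ amortized time, together with exact products $Mv$ for $v\in\R^n$. In a sequence of polynomially many operations, with high probability, each product takes $\fO(\delta n+r+g(\delta))$ time, for all $\delta$ and $r$ such that the current matrix is $(\delta,r)$-structured.
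\end{restatable}

The good ordering may change completely over time, and the matrix may pass through unstructured states. In~\cite{KLO}, updates of an ordered matrix take constant time, but the ordering stays fixed, and the bound on the product time grows with each update. Bonnet, Geniet, Kim, and Moon~\cite{BGKM} maintain a representation of size $\fO_d(n\log n)$ in $\fO_d(n)$ amortized time per update, provided that the twin-width stays bounded. Anand, van den Brand, and McCarty~\cite{ABM} update whole rows or columns in $\tO(n)$ time, with extra logarithmic factors in the product time.

\runin{Structure of the paper.}
In \S\,\ref{sec:thin} we study thin matrices and prove Lemma~\ref{lem:thin}. The two ways of deleting rows, in pairs and in batches, are in \S\,\ref{sec:pair} and \S\,\ref{sec:batch}. In \S\,\ref{sec:alg} we combine them to prove Theorems~\ref{thm:main}, \ref{thm:succ}, and~\ref{thm:dyn}. We conclude in \S\,\ref{sec:concl}. Theorem~\ref{thm:sep} is proved in Appendix~\ref{app:sep}.

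\runin{Related work and borrowed ideas.}
Counting the cells of a division that contain corners goes back to~\cite{tww1,PSZ}; corner density just records the constant in such a count. Deleting a constant fraction of near-twins per round is the scheme of~\cite{BGKM,BDPST}. Grouping rows by a random sample of columns underlies Haussler's packing lemma~\cite{Haussler}, and sampling is used in~\cite{BGKM,DK,BDPST} to preprocess in time linear or near-linear in $n$ plus the number of ones. Lemma~\ref{lem:convert} is a matrix version of the passage from sd-degeneracy sequences to signed tree models~\cite{BDSZ,BGKM}. Sorting the small connected subgraphs of a bounded-degree graph by type is standard in model checking~\cite{Seese}, and periodic rebuilding appears in~\cite{BGKM}.

\section{Corner density and twin-width}\label{sec:thin}

In this section we collect the properties of thin matrices that we need.

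\lemthin*

\begin{proof}
Fix a $(p,q)$-division of $D$. At most $p+q$ cells lie in the first row interval or the first column interval; we disregard these two intervals. Identify an index $x\ge2$ with the gap between rows $x-1$ and $x$ of the matrix, and similarly for columns. Each merge closes one gap. We call the intervals of the merge sequence \emph{parts}, and say that an interval of the fixed division \emph{finishes} when its last open gap is closed. Charge each non-zero cell $I\times J$ to whichever of $I$ and $J$ finishes first.

Consider the moment just after a row interval $I$ finishes. The rows adjacent to its gaps lie in one part $P$. Let $I\times J$ be charged to $I$, and let $D_{x,y}\ne0$ lie in this cell. Then rows $x-1$ and $x$ differ in column $y-1$ or $y$. If $Q$ is the part containing that column, then $P\times Q$ is non-constant. The interval $J$ contains the gap $y$, which is inside $Q$ or bounds it, and it also contains an open gap. Hence $J$ contains one of the two gaps bounding $Q$. There are at most $d$ choices of $Q$, so $I$ is charged at most $2d$ times. Column intervals are symmetric.
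\end{proof}

Thinness is clearly preserved by transposition. It is also preserved by taking submatrices. Indeed, deleting row $x$ of a matrix replaces rows $x$ and $x+1$ of its derivative by their sum, or drops row $x$ if it is the last one. Thus, every $(p,q)$-division of the new derivative lifts to one of the old derivative with at least as many non-zero cells. We also see that deleting a row or column does not increase $\lvert\supp(D)\rvert$, the number of non-zero entries of $D$.

For rows $x<x'$ of a matrix $A$ with derivative $D$, we have
\begin{equation}\label{eq:diff}
A_{x',y}-A_{x,y}=\sum_{x<i\le x'}\ \sum_{i'\le y}D_{i,i'}.
\end{equation}

\begin{lemma}\label{lem:patterns}
Let $A$ be a binary matrix, and let $I$ be a row interval that meets at most $a$ non-zero cells in a division of $D(A)$. Let $Y$ be the set of columns of these cells. Then the rows of $A$ in $I$ have at most $2^a$ distinct restrictions to the columns outside $Y$.
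\end{lemma}

\begin{proof}
By~\eqref{eq:diff}, the difference of two rows in $I$ is constant on each maximal run of columns outside $Y$, and is zero on a run that starts at the first column. There are at most $a$ other runs. Two rows that agree on one column from each of them agree everywhere outside $Y$.
\end{proof}

From now on we fix an integer $\Delta\ge1$, which the algorithm treats as an upper bound on $\delta$. It will be a slowly growing function of $n$. Set $c=2\cdot16^\Delta$ and $\nu=10\Delta$.

\begin{lemma}\label{lem:traces}
The rows of a $\Delta$-thin binary matrix have fewer than $cz$ distinct restrictions to any $z\ge1$ columns. In particular, their VC-dimension is at most $\nu$.
\end{lemma}

\begin{proof}
Otherwise, some $cz\times z$ submatrix has distinct rows. Divide it into $z$ intervals of $c$ rows, and into single columns. Its derivative has at most $2\Delta z$ non-zero cells, so some row interval meets at most $2\Delta$ of them. By Lemma~\ref{lem:patterns}, this interval has at most $2^{2\Delta}\cdot2^{2\Delta}<c$ distinct rows, a contradiction. The second claim follows from $2^\nu>c\nu$.
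\end{proof}

\section{Deleting rows in pairs}\label{sec:pair}

In this section and the next, $A$ is a binary $N\times m$ matrix with $N\ge m$ and $N\ge2$. The analysis compares it with an unknown binary matrix $A^0$ of corner density at most $\delta\le\Delta$. Let $E_x$ be the set of columns in which row $x$ is corrupted, i.e., in which $A_x$ and $A^0_x$ differ. Distances between rows refer to $A$, unless stated otherwise.

Set $\eta=1/1000$ and $\lambda=5\nu/\eta^2$. Our procedures receive an integer $t\ge1$, the budget per deleted row. Row $x$ is \emph{light} if $|E_x|\le t$. We call $t$ \emph{adequate} if at most $\eta N$ rows are not light.

We use two classical facts about VC-dimension.

\begin{lemma}[\cite{Haussler}]\label{lem:haussler}
If a random vector $V$ takes values in a subset of $\{0,1\}^z$ of VC-dimension at most $\nu$, then $\sum_{i=1}^z\E\Var(V_i\mid V_{i'},\,i'\ne i)\le\nu$.
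\end{lemma}

\begin{lemma}[\cite{HW}]\label{lem:net}
There is an integer $s\in\fO(\nu\lambda\log(\nu\lambda))$ with the following property. For every set system of VC-dimension at most $\nu$ on a finite set $W$, with probability at least $1/2$, a sample of $s$ independent uniform elements of $W$ hits all its sets of size more than $|W|/\lambda$.
\end{lemma}

\runin{Clustering.}
For $u\ge t$, the procedure $\Cluster(u)$ draws a sample $Z$ of $z=\lfloor\eta m/u\rfloor$ independent uniform columns. Rows of $A$ that agree on $Z$ form a \emph{bucket}. In each bucket, a uniformly random row is chosen as the \emph{center}. Let $\ctr(x)$ be the center of the bucket of $x$. Row $x$ is \emph{clean} if it is light and $Z$ avoids $E_x$. It is \emph{good} if it is clean and within distance $\lambda u$ of $\ctr(x)$.

\begin{lemma}\label{lem:cluster}
If $t$ is adequate, then the expected number of rows that are not good is at most $7\eta N$.
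\end{lemma}

\begin{proof}
Let $x$ be a uniformly random row. Let $X$ be its bucket, and let $X^0$ be the set of rows that agree with $x$ on $Z$ in $A^0$. First consider a uniform $x'\in X^0$. Apply Lemma~\ref{lem:haussler} to the restriction of $A^0_x$ to $Z$ and one further random column. By symmetry among the $z+1$ columns, the expected conditional variance of the last coordinate is at most $\nu/(z+1)$. Two independent copies of a bit differ with probability twice its variance. So the expected distance between $A^0_x$ and $A^0_{x'}$ is at most $2\nu m/(z+1)\le2\nu u/\eta$, and this distance exceeds $4\nu u/\eta^2$ with probability at most $\eta/2$.

We now bound four events.
\begin{enumerate}
\item Row $x$ is not clean. This has probability at most $\eta+zt/m\le2\eta$.
\item Row $\ctr(x)$ is not clean. Given $Z$, this row is uniformly distributed, so the probability is again at most $2\eta$.
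\item Row $x$ is clean and $|X|<|X^0|/2$. All clean rows of $X^0$ then lie in $X$, so they are a minority in $X^0$. There are thus no more such rows $x$ than rows that are not clean, and the probability is at most $2\eta$.
\item Both rows are clean, $|X|\ge|X^0|/2$, and their distance in $A^0$ exceeds $4\nu u/\eta^2$. Here $\ctr(x)\in X^0$. Given $Z$, each such pair occurs with probability $1/(N|X|)\le2/(N|X^0|)$. By the first paragraph, the total probability is at most $\eta$.
\end{enumerate}
If none of these occurs, then $x$ is clean and within distance $4\nu u/\eta^2+2t\le\lambda u$ of $\ctr(x)$.
\end{proof}

\runin{Pairing.}
The radius $\lambda t$ is too large for us, as it would multiply $r$ by a function of $\Delta$. We remove the factor $\lambda$ by sampling again. Set
\[
\gamma=32^{-s}/2,\qquad R=256/\gamma^2,\qquad F=csR\in2^{\fO(\Delta^3)}.
\]
The procedure $\Pair(t)$ \emph{succeeds} if it finds at least $N/8$ disjoint pairs of rows at distance at most $16t$. If $t\ge m/4$, it pairs the rows arbitrarily. Otherwise it calls $\Cluster(t)$ once, and repeats the following step until it succeeds, at most $R$ times.

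Draw a sample $Z'$ of $s\lceil m/t\rceil$ independent uniform columns. Split the still unpaired rows into \emph{groups} by their restriction to $Z\cup Z'$. In each group, take a uniformly random maximum matching, and keep the pairs that pass a distance test. The test must accept at distance at most $4t$, and reject at distance more than $16t$.

\begin{lemma}\label{lem:pair}
If $t$ is adequate and $t\ge Fm/N$, then $\Pair(t)$ succeeds with probability at least $3/4$.
\end{lemma}

\begin{proof}
Assume $t<m/4$. By Lemma~\ref{lem:cluster}, at least $N/2$ rows are good with probability at least $1-14\eta$. Condition on such an outcome of $\Cluster(t)$. At the start of every step, at least $N/4$ good rows are then unpaired. For such a row $x$, let $W_x$ be the set of columns outside $E_x$ in which $x$ differs from $\ctr(x)$, so $|W_x|\le\lambda t$. Call $x$ \emph{lucky} if $Z'$ avoids $E_x$, and every row of $A^0$ that agrees with $A^0_x$ on $Z'$ differs from $A^0_x$ in at most $t$ columns of $W_x$.

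We first show that $x$ is lucky with probability at least $\gamma$. There are at most $2sm/t$ draws, so they avoid $E_x$ with probability at least $(1-t/m)^{2sm/t}\ge16^{-s}$. If $|W_x|\le t$, this suffices. Otherwise, condition on avoiding $E_x$, and view $Z'$ as $s$ sequences of $\lceil m/t\rceil$ draws. With probability at least $2^{-s}$, each sequence hits $W_x$. The first hits are then $s$ independent uniform elements of $W_x$. Apply Lemma~\ref{lem:net} to the sets $\{y\in W_x:A^0_{x',y}\ne A^0_{x,y}\}$, where $x'$ ranges over all rows. With probability at least $1/2$, all such sets of size more than $t$ are hit, and $x$ is lucky.

Next, two lucky rows $x,x'$ in the same group are at distance at most $4t$. Indeed, they agree on $Z'$ in $A^0$, and they have the same center. In a column outside $E_x\cup E_{x'}$ where they differ, one of them differs from the center, so this column lies in $W_x\cup W_{x'}$. Each of $W_x$ and $W_{x'}$ contains at most $t$ such columns.

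Finally, we count the matched lucky pairs. Lucky rows are uncorrupted on $Z\cup Z'$, which has at most $3sm/t\le3sN/F$ columns. By Lemma~\ref{lem:traces}, they occupy at most $3N/R\le\gamma^2N/32$ groups. Let the $i$-th of these groups have $\beta_i$ rows, of which $\ell_i$ are lucky, and let $\ell=\sum_i\ell_i$. Two given rows of this group are matched with probability at least $1/\beta_i$. By the Cauchy--Schwarz inequality, the expected number of matched lucky pairs, given $Z'$, is at least
\[
\sum_i\frac{\ell_i(\ell_i-1)}{2\beta_i}\ \ge\ \frac12\Bigl(\frac{\ell^2}{N}-\frac{\gamma^2N}{32}\Bigr).
\]
As $\E\ell\ge\gamma N/4$, every step that is executed adds at least $\gamma^2N/64=4N/R$ pairs in expectation. There are never more than $N/2$ pairs, so all $R$ steps are executed with probability at most $1/8$. The total failure probability is at most $14\eta+1/8<1/4$.
\end{proof}

\section{Deleting rows in batches}\label{sec:batch}

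For a square matrix, Lemma~\ref{lem:pair} needs $t\ge F$. In this section we handle the range $\delta\le t<F$. A \emph{move} is a pair $(x,x')$ of distinct rows, meaning that $x$ is deleted with partner $x'$. A set of moves is \emph{valid} if no row is deleted twice and no deleted row is a partner. Given a set $H$ of columns, the \emph{vector} of the move is $A_x-A_{x'}$, restricted to the columns outside $H$.

\begin{lemma}\label{lem:batch}
There are $N_0\in2^{F^{\fO(1)}}$ and a procedure $\Batch(t)$, for $N\ge N_0$ and $t<F$, with the following properties. On success it returns a set $H$ of at most $N/F^2$ columns, a valid set of at least $N/16$ moves, and a circuit of size $\fO(tN)$ for the matrix of their vectors. If $t$ is adequate and $t\ge\delta$, then it succeeds with probability at least $3/4$.
\end{lemma}

We use the following integers, all bounded by $F^{\fO(1)}$:
\begin{gather*}
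a=4\Delta/\eta,\qquad b=2^a,\qquad h=(a+F)b,\qquad j=bh/\eta,\\
w=(a+F)j,\qquad k=(a+1)j,\qquad L=\lambda w.
\end{gather*}
The procedure begins with $\Cluster(w)$. A row $x$ is \emph{near} if it is not a center and the set $S_x$ of columns in which it differs from $\ctr(x)$ has size at most $L$. Let $H$ consist of the columns that lie in $S_x$ for more than $LF^2$ near rows $x$. Then $|H|\le N/F^2$. Write $S'_x=S_x\setminus H$.

A move $(x,x')$ is \emph{allowed} if $x$ is near, and either $x'=\ctr(x)$, or $x'$ is a near row of the same bucket with $S'_x\cap S'_{x'}\ne\emptyset$. The key fact is that some small set of allowed moves is cheap, even after many rows have been used up.

\begin{lemma}\label{lem:exists}
There is an absolute constant $C_0$ such that the following holds with probability at least $3/4$, if $N\ge k$, $t$ is adequate, and $\delta\le t<F$. For every set $U$ of at most $N/4$ non-center rows, there is a valid set of $\mu$ allowed moves, with $1\le\mu\le k$, that involves no row of $U$, and whose matrix of vectors has a circuit with at most $C_0t\mu$ gates.
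\end{lemma}

\begin{proof}
Order the rows and columns so that $A^0$ is $\delta$-thin, and let $D^0=D(A^0)$. We use two divisions: a fine one to choose the moves, and a coarse one to evaluate them.

\runin{Classes.}
Cut the rows and columns into intervals of length $j$, the last ones possibly shorter. Call the row intervals \emph{strips}. Then $D^0$ has at most $4\delta N/j$ non-zero cells, so the strips that meet more than $a$ of them contain at most $\eta N$ rows. In each other strip, Lemma~\ref{lem:patterns} splits the light rows into at most $b$ \emph{classes}, such that the rows of a class agree in $A^0$ outside a set of at most $aj$ columns. In $A$, they thus agree outside a set of at most $aj+tj\le w$ columns. There are at most $2bN/j=2\eta N/h$ classes in total.

The classes do not depend on $Z$. So a given class is split among several buckets with probability at most $zw/m\le\eta$. Call a row \emph{usable} if it is good and lies in an unsplit class. By Lemma~\ref{lem:cluster}, the expected number of other rows is at most $9\eta N$. With probability at least $3/4$ there are at most $36\eta N$ of them. Assume this, and fix $U$.

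\runin{Choosing the moves.}
Consider an unsplit class, and let $Q$ be the set of its usable non-center rows outside $U$. These rows are near. Take an inclusion-maximal set $I\subseteq Q$ of rows whose sets $S'_x$ are pairwise disjoint.
\begin{itemize}
\item If $|I|\le h$, take for each $x\in Q\setminus I$ an allowed move $(x,x')$ with $x'\in I$. One exists by maximality.
\item If $|I|>h$, take the moves $(x,\ctr(x))$ for all $x\in Q$. For $x\in I$, every column of $S'_x$ distinguishes $x$ from the other rows of $I$. These disjoint sets therefore have total size at most $w$, and some $x_0\in I$ has $|S'_{x_0}|\le w/h=j/b$. Call $x_0$ the \emph{anchor} of the class.
\end{itemize}
Together, the chosen moves form a valid set. An unsplit class contains at most one center, so the number of moves is at least
\[
N-36\eta N-N/4-(h+1)\cdot2\eta N/h\ \ge\ N/2.
\]

\runin{Evaluating the moves.}
Now cut the rows and columns into intervals of length $k$, and call the row intervals \emph{bands}. Each strip lies in one band. For a band $P$, let $Y_P$ be the union of the last column interval and of all column intervals $J$ for which the cell $P\times J$ of $D^0$ is non-zero. By thinness,
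\[
\sum_P|Y_P|\le k\,(2N/k+4\delta N/k)\le6\delta N.
\]
Two rows of the same class in $P$ agree in $A^0$ outside $Y_P$. Indeed, on any remaining column interval their difference is constant by~\eqref{eq:diff}. This interval has length $k$, while the difference has at most $aj<k$ non-zero entries. So the constant is zero.

Let $v$ be the input vector. For $x\in P$ and each column $i$, define
\[
\varphi_x=\sum_{y\in Y_P\setminus H}A^0_{x,y}v_y,\qquad \psi_i=\sum_{y\in Y_P\setminus H,\ y\ge i}v_y.
\]
All values $\psi_i$, and $\varphi_x$ for the first row of $P$, take $\fO(|Y_P|)$ gates. For the other rows, we use $\varphi_x=\varphi_{x-1}+\sum_iD^0_{x,i}\psi_i$. This takes $\fO(1)$ gates per non-zero entry of $D^0$ in $P$. The finest division shows that $\lvert\supp(D^0)\rvert\le2\delta N$.

For rows $x,x'$ of one class, the product of the vector of $(x,x')$ with $v$ is $\varphi_x-\varphi_{x'}$, corrected by at most $2t$ terms $\pm v_y$ for the corrupted entries. For a move to the center, we write
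\[
A_x-A_{\ctr(x)}=(A_x-A_{x_0})+(A_{x_0}-A_{\ctr(x)}),
\]
where $x_0$ is the anchor. The first term is handled as before. The second takes at most $j/b$ gates, once per class, hence at most $2N$ gates overall.

We have built, for each band, a separate circuit for its at most $k$ moves. These circuits have $\fO(\delta N+tN)=\fO(tN)$ gates in total, and serve at least $N/2$ moves. By averaging, the moves of some band are as required.
\end{proof}

The algorithm does not know the bands. It therefore assembles batches from connected pieces.

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Call two allowed moves \emph{adjacent} if the supports of their vectors intersect. A near row is involved in at most $1+2L^2F^2$ allowed moves. Each vector has at most $2L$ non-zero entries, and each column of its support lies in $S'_x$ for a near row $x$ of the move. Each column lies in at most $LF^2$ sets $S'_x$. So the adjacency graph has $F^{\fO(1)}N$ vertices and maximum degree $F^{\fO(1)}$.

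A \emph{piece} is a connected valid set of at most $k$ allowed moves. Its \emph{type} is the matrix of its vectors, listed in lexicographic order of the moves, with the zero columns removed. This is a $\{-1,0,1\}$-matrix with at most $k$ rows and at most $2kL$ columns. We enumerate all pieces and keep one list per type.

A \emph{recipe} is a sequence of possible types with $\mu$ rows in total, where $1\le\mu\le k$. It is \emph{cheap} if the block-diagonal matrix of these types has a circuit with at most $C_0t\mu$ gates. We find all cheap recipes, with their circuits, by exhaustive search. The number $\Lambda$ of recipes is at most $2^{F^{\fO(1)}}$, and we set $N_0=16k\Lambda$.

Initially no row is marked. To \emph{execute} a recipe, go through its types in turn. For each type, remove pieces from its list until one without marked rows appears, take that piece, and mark its non-center rows. If a list runs out, this execution is abandoned, and its marks remain. We execute the first cheap recipe repeatedly until this happens, then the second, and so on. We stop with success once the completed executions contain at least $N/16$ moves.

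The pieces taken share only centers, which are never deleted, so these moves form a valid set. Each completed execution is evaluated by a copy of the circuit of its recipe, fed with the appropriate entries of $v$. (If supports overlap, an entry is fed to several inputs.) The total size is $\fO(tN)$.

Suppose that the procedure fails, and let $U$ be the final set of marked rows. Then $|U|\le N/8+2k\Lambda\le N/4$. Moreover, every cheap recipe has a type all of whose pieces involve a row of $U$. If the conclusion of Lemma~\ref{lem:exists} held, consider the set of moves that it gives for $U$. Its connected components are pieces that avoid $U$ and have disjoint supports. Their types form a cheap recipe, as we see by setting the inputs of the zero columns to $0$. This is a contradiction, so the procedure fails with probability at most $1/4$.
\end{proof}

Apart from forming the buckets and finding the sets $S_x$, the procedure $\Batch(t)$ takes $2^{F^{\fO(1)}}N$ time. We fix an increasing function $f(\Delta)\in2^{2^{\fO(\Delta^3)}}$ that bounds this factor, as well as $N_0$, $F$, and $L$.

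\section{Algorithms for corrupted matrices}\label{sec:alg}

In this section we prove the three algorithmic theorems. Let $\Delta$ be the largest integer with $f(\Delta)\le\log_2n$. (If there is no such $\Delta\ge1$, then $n$ is bounded by an absolute constant.) Set $g(\delta)=4^{f(\delta)}$, and define
\[
\Phi=\Phi(M)=\min\{\delta n+r:\ \delta\le\Delta\text{ and $M$ is $(\delta,r)$-structured}\}.
\]
Comparing with the zero matrix gives $n\le\Phi\le n+n^2$. If $\delta>\Delta$, then $n^2<g(\delta)$. Thus, for \emph{all} $\delta$ and $r$ such that $M$ is $(\delta,r)$-structured,
\begin{equation}\label{eq:phi}
\Phi\le\delta n+r+g(\delta).
\end{equation}
It therefore suffices to find circuits of size $\fO(\Phi)$.

\runin{Rounds.}
We describe a \emph{main} and a \emph{basic} algorithm. Both work in rounds. In each round, $A$ is the remaining submatrix, transposed if necessary so that it is $N\times m$ with $N\ge m$.
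\begin{itemize}
\item The main algorithm tries $t=1,2,4,\dots$, calling $\Batch(t)$ if $t<F$ and $\Pair(t)$ otherwise, until a call succeeds. It stops when $A$ is empty or $N<N_0$, and multiplies the rest directly, with $\fO(\log^2n)$ gates.
\item The basic algorithm calls only $\Pair(t)$, for the powers of two $t\ge\max\{1,Fm/N\}$ in increasing order, until a call succeeds. It stops at a single entry.
\end{itemize}
A round gives a column set $H$, which is empty for $\Pair$, and a valid set of at least $N/16$ moves. Let $A'$ be $A$ without the deleted rows and without $H$. Let $A_H$ consist of the columns in $H$, and split $v$ into $v_H$ and the rest $v'$. Then
\[
Av=A_Hv_H+Bv'+\Pi A'v'.
\]
Here $B$ has the vectors of the moves in the deleted rows and is zero elsewhere, and $\Pi$ copies to each deleted row the value of its partner. We have circuits of size $\fO(tN)$ for $B$ and $\Pi$. If $H\ne\emptyset$, we obtain a circuit for $A_H$ by a \emph{side call} to the basic algorithm. The next round continues with $A'$.

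In a transposed round we need circuits for $A_H^\intercal$, $B^\intercal$, and $\Pi^\intercal$ instead. Reversing the wires of a circuit gives one for the transposed matrix, in linear time and with a constant-factor increase in size~\cite{BCS}. This is never applied to the circuit for $A'$, so the factors do not accumulate.

The \emph{charge} of a run is the sum of $tN$ over all rounds, including those of side calls, where $t$ is the successful budget. The main algorithm outputs a circuit of size $\fO(n+\text{charge})$. The basic algorithm also gives an elimination sequence of cost $\fO(\text{charge})$.

\begin{lemma}\label{lem:charge}
On input $M$, the expected charge is $\fO(\Phi)$ for the main algorithm, and $\fO(F\Phi)$ for the basic algorithm.
\end{lemma}

\begin{proof}
Let $\delta\le\Delta$ and $r$ attain $\Phi$, and let $M^0$ be the corresponding uncorrupted matrix. Its submatrices serve as $A^0$. Consider the rounds of one run of either algorithm, without side calls, on a submatrix with $r'$ corrupted entries. Among the untransposed rounds, each value of $N$ is at most $15/16$ of the previous one, and likewise among the transposed rounds.

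For a round, let $\tau\ge0$ be the least integer such that at most $\eta N$ rows of $A$ have more than $\tau$ corrupted entries. Let $n_\theta$ be the number of rows of the input of the run with at least $\theta$ corrupted entries. An untransposed round with $\tau\ge\theta\ge1$ has $N\le n_\theta/\eta$. Summing over the untransposed rounds, we get
\[
\sum N\tau\ =\ \sum_{\theta\ge1}\ \sum_{\text{rounds with }\tau\ge\theta}N\ \le\ \sum_{\theta\ge1}16n_\theta/\eta\ =\ 16r'/\eta.
\]
The same bound holds for the transposed rounds.

Every $t\ge\tau$ is adequate. In a round of the basic algorithm, every call with $t\ge\tau$ thus fails with probability at most $1/4$, whatever happened before. Since $t$ doubles from call to call, the expected successful budget is $\fO(1+Fm/N+\tau)$. If the input is $N_1\times m_1$ with $N_1\ge m_1$, then $m\le\sqrt{Nm_1}$ in every round. The expected charge is therefore
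\begin{equation}\label{eq:basic}
\fO\bigl(N_1+F\sqrt{N_1m_1}+r'\bigr).
\end{equation}
For the input $M$, this is $\fO(Fn+r)\subseteq\fO(F\Phi)$.

In a round of the main algorithm, Lemmas~\ref{lem:pair} and~\ref{lem:batch} similarly give an expected budget of $\fO(\delta+\tau)$. These rounds contribute $\fO(\delta n+r)$. A side call has $m_1\le N/F^2$, so by~\eqref{eq:basic} it contributes $\fO(N+r')$, where $r'$ counts the corrupted entries of $A_H$. Different side calls receive disjoint sets of entries, and so they contribute $\fO(n+r)$ in total.
\end{proof}

\runin{Comparing rows.}
To implement the procedures, we use the naming technique of Karp, Miller, and Rosenberg~\cite{KMR}.

\begin{lemma}\label{lem:index}
For an $N\times m$ submatrix of $M$ or $M^\intercal$, we can build an index that groups equal rows in $\tO(N)$ time, and that, given two rows and $u\ge1$, lists their difference or reports that their distance exceeds $u$, in $\fO(u\log n)$ time. Building it takes $\fO(Nm)$ time if $M$ is given explicitly, and $\tO(n+K)$ time if $M$ is given by the $K$ non-zero entries of $D(M)$.
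\end{lemma}

\begin{proof}
Take a balanced binary tree over the columns. For each row and node we assign a name, such that two rows have the same name at a node exactly if they agree on the columns below it. Equal rows are recognized at the root. Differences are listed by descending into nodes with different names, in $\fO(\log n)$ time each. For explicit input, the names at a node are found in $\fO(N)$ time by radix sorting the pairs of names at its children.

For compressed input, first compute the derivative of the submatrix $A$. For this, move each non-zero entry of $D(M)$ to the first retained row and column at or after it, drop it if there is none, and add up. Now name the sequences $(A_{x,y}-A_{x,y-1})_y$ instead of the rows. As $x$ increases, these change in at most $K$ positions in total. Each change creates one new root-to-leaf path in a persistent copy of the tree, and new nodes are named through a search tree on pairs of names. Two rows are equal exactly if their sequences are. If they are at distance at most $u$, then their sequences differ in at most $2u$ positions, and the differences there determine the difference of the rows as a step function.
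\end{proof}

\thmmain*

\begin{proof}
Run the main algorithm. The size bound follows from Lemma~\ref{lem:charge} and~\eqref{eq:phi}. We bound the time of a round of either algorithm, recalling that $f(\Delta)\le\log_2n$.

The index for $A$ takes $\fO(N^2)$ time. There are $\fO(\log F)$ calls to $\Batch$. Each builds an index on at most $m/F$ sampled columns and spends $\tO(N)$ further time. A call $\Pair(t)$ builds its indices in $\fO(RsNm/t)$ time. Since $t\ge Fm/N$ and $F\ge Rs$, this sums to $\fO(N^2)$ over the round.

The round also makes $\tO(N)$ distance tests. For $t\le\sqrt n$ we use the index. For larger $t$ we compare the two rows on $\fO((m/t)\log n)$ random columns. By the Chernoff bound, such a test errs with probability at most $n^{-10}$. The differences of the final pairs are read directly from $A$ in $\fO(N^2)$ time, so the circuit is correct in any case.

A round thus takes $\fO(N^2)+\tO(N\sqrt n)$ time. By geometric decrease, the same bound holds for its side call, and the total time is $\fO(n^2)$. In particular, the circuit always has size $\fO(n^2)$. With probability $1-\fO(n^{-8})$ the run coincides with one in which erring tests are corrected, so errors change the expected size by $o(1)$.
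\end{proof}

\runin{Compressed input.}
From $K$ non-zero entries of $D(M)$, one obtains a circuit of size $\fO(n+K)$ in as much time: take suffix sums of $v$, multiply by $D(M)$, and take prefix sums~\cite{KLO}. For later use we also want to shorten the list itself.

\begin{lemma}\label{lem:convert}
Given an elimination sequence of $M$ of cost $\sigma$, with its differences and its final entry, we can compute in $\tO(n+\sigma)$ time a reordering of $M$ and its derivative, which has at most $4\sigma+1$ non-zero entries.
\end{lemma}

\begin{proof}
Each remaining row or column owns a list, initially containing only itself. On deletion, its list is appended to that of its partner. The two final lists give the ordering, and every list ever formed is an interval in it. Consider the $n\times n$ matrix whose entry $(x,y)$ is the entry of $M$ at the current owners of $x$ and $y$. It starts as $M$ and ends as a constant matrix. A deletion changes it by $\pm1$ on one rectangle, a product of two lists, per unit of cost. So $M$ is a constant matrix plus $\sigma$ signed rectangles. Each rectangle contributes at most four entries to the derivative, which we find from the endpoints of the lists.
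\end{proof}

\thmsucc*

\begin{proof}
By Lemma~\ref{lem:index}, a call to $\Pair(t)$ or $\Batch(t)$, with exact distance tests, takes $\tO(n+K+tN)$ time. A run makes $\log^{\fO(1)}n$ calls. We abort a run before any call for which $tN$ and the charge so far add up to more than $n+K$. A run then takes $\tO(n+K)$ time.

Perform $\Theta(\log n)$ independent runs of the main algorithm. Return the smallest circuit found, where the circuit obtained directly from $D(M)$ is also a candidate. By Lemma~\ref{lem:charge} and Markov's inequality, with high probability some run would have charge $\fO(\Phi)$ if it were completed. Either it is completed, or $n+K\in\fO(\Phi)$. In both cases we return a circuit of size $\fO(\Phi)$, and~\eqref{eq:phi} applies.
\end{proof}

Apply the same argument to the basic algorithm, followed by Lemma~\ref{lem:convert}. In the same time, it gives an ordering and its derivative, with $K'\le K$ non-zero entries. With high probability $K'\le CF\Phi$, for an absolute constant $C\ge1$. We call the two computations together a \emph{rebuild}.

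\runin{Point updates.}
The dynamic result follows by rebuilding at the right frequency.

\thmdyn*

\begin{proof}
We work in phases. A phase starts with a rebuild, and lasts for $T=\lceil(n+K')/(4CF)\rceil$ updates. During the phase we keep the changed entries in a search tree. The value of an entry at the start of the phase is a two-dimensional prefix sum of the stored derivative, which a static range tree returns in polylogarithmic time. For a product, we evaluate the circuit and add at most $T$ correction terms.

At the end of the phase, the current matrix has a derivative with at most $K'+4T$ non-zero entries in the stored ordering. The next rebuild takes $\tO(n+K'+T)$ time, which is $\tO(T)$ because $F\le\log_2n$. This proves the bound on the update time.

Each rebuild uses fresh randomness, so with high probability all of them meet their bounds. Let $\Phi$ refer to the start of a phase. Then $T\le\Phi/16+\Phi/4+1\le\Phi/2$, and a product takes $\fO(\Phi)$ time. An update changes $\Phi(M)$ by at most one, so $\Phi(M)\ge\Phi/2$ throughout the phase. Applying~\eqref{eq:phi} to the current matrix finishes the proof.
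\end{proof}

\section{Conclusions}\label{sec:concl}

For every fixed twin-width $d$ and sufficiently large $n$, a randomized algorithm achieves the product time $\fO(dn+r)$ of the ordered case without knowing the order. It does so also for compressed input, and under updates.

The price is the additive term $g$ and very large constants, which come mainly from the exhaustive search over recipes. Unlike the algorithm for ordered matrices in~\cite{KLO}, ours is not practical, and it says nothing when $d$ is, for instance, logarithmic in $n$. We leave open whether a circuit of size $\fO(\delta n+r)$ can be found in polynomial time for all $\delta$, and whether Theorem~\ref{thm:dyn} has a deterministic counterpart.

\appendix

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\thmsep*

\begin{proof}
Let $\ell=2^d/d$, an even integer. List the vectors of $\{0,1\}^d$ so that positions $2i-1$ and $2i$ always hold complementary vectors. Repeat each coordinate $\ell$ times consecutively, and let $X$ be the $2^d\times2^d$ matrix with the resulting rows. Let $M$ be block-diagonal, with $n/2^{d+1}$ copies of
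\[
W=\begin{pmatrix}X&X^\intercal\\X^\intercal&X\end{pmatrix}.
\]

\paragraph*{Twin-width and elimination cost.}
Two rows of $X$ are at distance at least $\ell$. Cut the columns into $d$ intervals of length $\ell$. On each of them, a row of $X$ is constant, while a row of $X^\intercal$ has exactly $\ell/2$ ones. Hence any two rows of $W$ are at distance at least $\ell$, and each has at least $\ell$ ones. It follows that a row of a copy of $W$ differs from every other row of $M$ in at least $\ell$ columns \emph{of that copy}. The same holds for columns, as $W^\intercal$ is $W$ with its rows reordered.

In any ordering, the first merge thus creates an interval with at least $\ell$ non-constant cells, so the twin-width is at least $\ell$. In an elimination sequence, each of the first $\ell/2$ deletions from a given copy pays at least $\ell/2$. The cost is therefore at least $(n/2^{d+1})\cdot\ell^2/4=2^dn/(8d^2)$.

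\paragraph*{Corner density.}
Write $M$ as the sum of its copies of $W$, each padded with zeros. In each aligned $\ell\times\ell$ block of $W$, all rows are equal or all columns are equal. So the derivative of the $i$-th copy is supported in a square of side at most $2^{d+1}+1$ on the diagonal, and within this square on at most $2d+1$ rows and $2d+1$ columns, those with index $1$ modulo $\ell$.

Fix a $(p,q)$-division, and suppose that the $i$-th square meets $p_i$ row intervals and $q_i$ column intervals. Consecutive squares share just one row and one column, so $\sum_i(p_i+q_i-2)\le p+q$. If $p_i+q_i\ge3$, the copy contributes at most $(2d+1)(p_i+q_i)\le(6d+3)(p_i+q_i-2)$ non-zero cells. Otherwise, its square lies in one of the at most $p+q$ cells that meet the diagonal. In total, at most $(6d+4)(p+q)$ cells are non-zero.
\end{proof}

\end{document}
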